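# Refitting Reinforced Angle-based Multicategory Support Vector Machines: Sharp Fisher Consistency Thresholds Beyond One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reinforced Angle-based Multicategory Support Vector Machine (RAMSVM) mixes two hinge losses with a weight $\gamma\in[0,1]$. For $k\ge3$ classes it is known to be Fisher consistent exactly when $\gamma\le1/2$. In this paper, we show that this threshold is the first of an infinite sequence. We refit the RAMSVM, with the same $\gamma$, on the classes that the previous fit leaves in contention. With at most $r$ stages, the classifier is Fisher consistent if and only if $r\ge k-1$ or $\gamma\le\gamma_r$, where $\gamma_1=1/2$, $\gamma_2=(\sqrt{17}-1)/4$ and $1-\gamma_r\sim\pi^2/(2r+3)^2$. Thus every $\gamma<1$ becomes consistent after a number of stages that is bounded independently of $k$. We obtain the worst-case excess error in closed form for all $r$, $k$ and $\gamma$. We prove that no deterministic rule based on $r$ adaptively chosen, unweighted population RAMSVM fits on subsets of classes, with this $\gamma$, has a smaller worst case. We also give a linear excess risk bound. In the consistent range, it yields universal consistency of a Gaussian kernel implementation whose regularization vanishes more slowly than $1/n$.

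**Keywords:** Class Elimination; Excess Risk; Fisher Consistency; Multicategory Classification; Reproducing Kernel Hilbert Space

## 1 Introduction

The Support Vector Machine (SVM) replaces the misclassification loss by the convex hinge loss. With two classes, the population minimizer of the hinge loss gives the Bayes rule. This property is called Fisher consistency. With $k\ge3$ classes, several natural Multicategory SVMs (MSVMs) lose it (Liu, 2007; Tewari and Bartlett, 2007), while the MSVM of Lee *et al.* (2004) retains it.

Liu and Yuan (2011) combined the loss of Lee *et al.* (2004) with the naive hinge loss, giving weight $\gamma$ to the latter. Zhang *et al.* (2016) carried this construction into the angle-based framework of Zhang and Liu (2014) and obtained the RAMSVM. Their main theorem states that, for $k\ge3$, the RAMSVM is Fisher consistent if and only if $\gamma\le1/2$. It treats all $\gamma>1/2$ alike. It does not say how large the resulting error can be, or how much more work is needed to reach the Bayes rule.

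Two lines of later work are closest to these questions. The first studies what an inconsistent hinge loss does achieve. Wang and Scott (2020) identified the ordered partition estimated by the Weston–Watkins loss, using the embedding framework of Finocchiaro *et al.* (2019). Doğan *et al.* (2016) showed that some MSVMs without Fisher consistency are universally consistent in a particular hyperparameter regime. The second line turns consistency into excess risk bounds (Mroueh *et al.*, 2012; Ávila Pires and Szepesvári, 2016). In particular, Frongillo and Waggoner (2021) proved that consistent polyhedral losses admit linear bounds. All of these results concern a single fit.

Narrowing down the candidate classes is also an established idea. Platt *et al.* (2000) remove one class at a time with $k-1$ binary SVMs. Even-Zohar and Roth (2001) filter the candidates through a sequence of classifiers, and Zhang *et al.* (2018) let an angle-based classifier report a refined set of classes. Liu (2007) observed that the naive hinge loss, which corresponds to $\gamma=1$, singles out only the least likely class. This suggests that $k-1$ fits are needed at $\gamma=1$, whereas one suffices at $\gamma\le1/2$. To our knowledge, the range in between has not been determined.

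We determine it exactly. Our contribution has three parts. First, we find the worst-case excess error and the Fisher consistency threshold of an $r$-stage RAMSVM for every $r$. The theorem of Zhang *et al.* (2016) is the consistency statement for $r=1$. Second, we show that this procedure is optimal among deterministic rules that consult $r$ unweighted population fits on subsets of classes with the given $\gamma$. The least number of such fits that recovers the Bayes rule is $\min\{N(\gamma),k-1\}$, with $N(\gamma)$ explicit and
$$N(\gamma)=\frac{\pi}{2\sqrt{1-\gamma}}+O(1).$$
Third, we prove a linear excess risk bound for approximate minimizers, and use it to establish the consistency of kernel learning.

Section 2 defines the multistage classifier. Section 3 contains the results on Fisher consistency. Section 4 describes the training algorithm and its risk bounds. Section 5 gives numerical values of the thresholds, and Section 6 discusses the scope of the results. The proofs are in the appendix.

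## 2 Methodology

Let $(X,Y)$ take values in $\mathbb R^d\times\{1,\dots,k\}$, with $k\ge3$, and put $P_j(x)=\Pr(Y=j\mid X=x)$. Throughout, $\gamma\in[0,1]$ is fixed, $\beta=1-\gamma$, and $[u]_+=\max(u,0)$.

Consider a set $S$ of $m\ge2$ classes. Represent them by unit vectors $W_j\in\mathbb R^{m-1}$ $(j\in S)$ that form a regular simplex centered at the origin. For $f\in\mathbb R^{m-1}$ and $y\in S$, the RAMSVM loss is
$$V_S(f,y)=(1-\gamma)\sum_{j\in S\setminus\{y\}}[1+\langle f,W_j\rangle]_+ +\gamma\,[(m-1)-\langle f,W_y\rangle]_+ .\tag{1}$$
The least angle rule predicts a class that maximizes $\langle f,W_j\rangle$. When $m=2$, (1) is the ordinary hinge loss for every $\gamma$.

It is convenient to use the scores
$$v_j=\frac{1+\langle f,W_j\rangle}{m}\qquad(j\in S).$$
The map $f\mapsto v$ is an affine bijection onto the hyperplane $\sum_{j\in S}v_j=1$. For a probability vector $p=(p_1,\dots,p_k)$, write $p(S)=\sum_{j\in S}p_j$. The conditional loss of a fit on $S$ and its excess are
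$$L_S(f;p)=\sum_{y\in S}p_yV_S(f,y),\qquad e_S(f;p)=L_S(f;p)-\min_{g}L_S(g;p).\tag{2}$$
This is the criterion obtained by training only on observations whose labels lie in $S$. The appendix shows that the minimum is attained.

When $\gamma>1/2$, a minimizer of (2) can give the score $1$ to several classes of unequal probability. We keep the classes with high scores and fit again.

**The $r$-stage RAMSVM.** Suppose that a function $f_{t,S}:\mathbb R^d\to\mathbb R^{|S|-1}$ is available for each stage $t$ and each set $S$ with $|S|\ge2$. To classify $x$, start from $S_0=\{1,\dots,k\}$. For $t=1,\dots,r$, proceed as follows.

1. Compute the scores $v_j$ $(j\in S_{t-1})$ of $f_{t,S_{t-1}}(x)$, and let $S_t=\{j\in S_{t-1}:v_j>2/3\}$.
2. If $|S_t|\le1$ or $t=r$, predict a class in $S_{t-1}$ with the largest score, and stop. Otherwise go on to the next stage.

We denote the prediction by $\hat y(x)$. For $r=1$ this is the original RAMSVM. If two scores exceed $2/3$, then some score is negative. Hence each stage that does not stop removes a class, and at most $k-1$ stages are ever used. The cutoff $2/3$ allows the procedure to work with approximate minimizers, without detecting exact ties.

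## 3 Fisher Consistency

The conditional excess error of a prediction $\hat y$ is $\max_jp_j-p_{\hat y}$. We call the $r$-stage RAMSVM *Fisher consistent* if this quantity vanishes whenever each stage uses a minimizer of (2). This must hold for every $p$, every choice of minimizers, and every way of breaking ties.

To state the results, define
$$\theta=\arccos\frac{1+\gamma}{2},\qquad \omega=\arctan\Big(3\tan\frac\theta2\Big),\qquad D_r(\gamma)=\frac{\cos(r\theta+\omega)}{\cos\omega}.\tag{3}$$
Trigonometric identities show that $D_r$ is a polynomial in $\gamma$:
$$D_0=1,\qquad D_1=2\gamma-1,\qquad D_{r+1}=(1+\gamma)D_r-D_{r-1}.\tag{4}$$

For $r\ge1$, the angle $r\theta+\omega$ is continuous and strictly decreasing in $\gamma$. It goes from $(r+1)\pi/3$ at $\gamma=0$ to $0$ at $\gamma=1$. Let $\gamma_r$ be the unique value at which it equals $\pi/2$. Put
$$N(\gamma)=\Big\lceil\frac{\pi/2-\omega}{\theta}\Big\rceil\quad(\gamma<1),\qquad N(1)=\infty .$$
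Then $\gamma\le\gamma_r$ if and only if $r\ge N(\gamma)$. Finally, let
$$\Delta_{r,k}(\gamma)=\begin{cases}D_r(\gamma)&\text{if }\gamma>\gamma_r\text{ and }k\ge r+2,\\[2pt]0&\text{otherwise.}\end{cases}$$
In the first case, $D_r(\gamma)>0$.

**Theorem 1.** *Let $k\ge3$, $r\ge1$ and $\gamma\in[0,1]$, and suppose that each stage of the $r$-stage RAMSVM uses a minimizer of (2). The supremum of the conditional excess error, over $p$, the minimizers and the tie-breaking rules, equals $\Delta_{r,k}(\gamma)$. In particular, the $r$-stage RAMSVM is Fisher consistent if and only if $\gamma\le\gamma_r$ or $r\ge k-1$. The thresholds increase strictly and satisfy*
$$\gamma_1=\frac12,\qquad\gamma_2=\frac{\sqrt{17}-1}{4},\qquad 1-\gamma_r=\frac{\pi^2}{(2r+3)^2}+O(r^{-4}).$$

For $r=1$, Theorem 1 recovers the threshold of Zhang *et al.* (2016), and shows that the worst-case excess error of a single fit is exactly $[2\gamma-1]_+$. One refit raises the threshold to about $0.781$, however many classes there are.

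The reason is that a class survives a population fit only if its probability exceeds that of some discarded class by at least $\beta$ times the total probability of the survivors. An error after $r$ stages therefore requires a chain of $r$ such gaps. The extremal chain solves a second order difference equation, whose solutions are the cosines in (3).

One might hope to do better by choosing the subsets differently, by bringing back discarded classes, or by decoding the scores in another way. To rule this out, define an *$r$-fit rule* as a deterministic procedure that accesses $p$ only as follows. At most $r$ times, it names a set $S$ with $|S|\ge2$ and receives the entire set of minimizers of $L_S(\cdot\,;p)$. Each $S$ may depend on the previous answers. The rule then predicts a class by any function of the answers. With a fixed selection of minimizers and a fixed tie-breaking rule, both the $r$-stage RAMSVM and any tournament of $r$ pairwise SVM comparisons are $r$-fit rules.

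**Theorem 2.** *Let $k\ge3$, $r\ge1$ and $\gamma\in[0,1]$. Every $r$-fit rule satisfies*
$$\sup_p\big(\max_jp_j-p_{\hat y}\big)\ge\Delta_{r,k}(\gamma).$$
*Consequently, the least $r$ for which some $r$-fit rule always predicts a Bayes class is $\min\{N(\gamma),k-1\}$. As $\gamma\uparrow1$, we have $N(\gamma)=\pi/(2\sqrt{1-\gamma})+O(1)$.*

Since the rule sees all minimizers, this lower bound is not caused by an unfavorable selection among them. Theorems 1 and 2 together show that the procedure of Section 2 is minimax optimal among $r$-fit rules, including when $r$ is too small for consistency.

## 4 Algorithm

In this section, we pass from population minimizers to estimated functions. We first bound the excess risk for arbitrary functions, and then apply the bound to kernel learning.

### 4.1 Excess Risk

Let $R(\hat y)=\Pr(\hat y(X)\ne Y)$, and let $R^*$ be the Bayes risk. If $x$ reaches stage $t$, put
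$$e_t(x)=e_{S_{t-1}}\big(f_{t,S_{t-1}}(x);P(x)\big),$$
where $S_{t-1}$ depends on $x$. Otherwise put $e_t(x)=0$. Then $\mathcal E_t=E\{e_t(X)\}$ is the excess surrogate risk of stage $t$, given the earlier stages.

**Theorem 3.** *For every distribution of $(X,Y)$, all measurable functions $f_{t,S}$, and any measurable tie-breaking rule, the $r$-stage RAMSVM satisfies*
$$R(\hat y)-R^*\le\Delta_{r,k}(\gamma)+\sum_{t=1}^r(r-t+3)\,\mathcal E_t .$$

The coefficients do not depend on $k$ or $\gamma$. By Theorem 1, the first term cannot be reduced. When it vanishes, any common convergence rate for the $\mathcal E_t$ carries over to the excess classification error.

### 4.2 Kernel Learning

Let $K$ be a measurable kernel with $\sup_xK(x,x)\le B$ and a separable reproducing kernel Hilbert space $H$. For a vector-valued function $f$, let $\|f\|^2$ be the sum of the squared $H$-norms of its components.

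Split $n\ge r$ independent observations into $r$ blocks of size $n_0=\lfloor n/r\rfloor$, ignoring any remainder. At stage $t$, pass each observation of block $t$ through the stages already fitted. Let $I_{t,S}$ index those that reach stage $t$ with $S_{t-1}=S$ and have $y_i\in S$. Compute
$$\hat f_{t,S}=\operatorname*{argmin}_{f\in H^{|S|-1}}\ \frac1{n_0}\sum_{i\in I_{t,S}}V_S(f(x_i),y_i)+\frac\lambda2\|f\|^2 .\tag{5}$$

Each problem (5) is an ordinary RAMSVM, and its solution is zero when $I_{t,S}$ is empty. Each observation enters at most one problem, so there is no need to enumerate the subsets. The coordinate descent algorithm of Zhang *et al.* (2016) applies, and their penalized intercept corresponds to adding $1$ to the kernel.

Define the approximation error
$$A(\lambda)=\sum_{|S|\ge2}\ \inf_{g\in H^{|S|-1}}\Big[E\,e_S\big(g(X);P(X)\big)+\frac\lambda2\|g\|^2\Big].$$

**Theorem 4.** *For $\lambda>0$, the classifier $\hat y_n$ obtained from (5) satisfies*
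$$E\,R(\hat y_n)-R^*\le\Delta_{r,k}(\gamma)+\frac{r(r+5)}2\Big\{A(\lambda)+\frac{2k^2B}{n_0\lambda}\Big\}.$$
*Suppose further that $K$ is a Gaussian kernel of fixed bandwidth, with or without the added constant $1$, and that $r\ge\min\{N(\gamma),k-1\}$ is fixed. If $\lambda_n\to0$ and $n\lambda_n\to\infty$, then $E\,R(\hat y_n)\to R^*$ for every distribution of $(X,Y)$.*

Thus, for each $\gamma\in[0,1]$, refitting gives universal consistency under the usual vanishing regularization.

## 5 Numerical Values

The values in this section are computed from (4). Table 1 lists the first thresholds. Table 2 gives the worst-case excess errors for the weights above $1/2$ and below $1$ in the tuning grid of Zhang *et al.* (2016).

**Table 1.** Fisher consistency thresholds for $k\ge r+2$.

| $r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\gamma_r$ | 0.500 | 0.781 | 0.873 | 0.917 | 0.941 |

**Table 2.** Worst-case excess error $\Delta_{r,k}(\gamma)$ for $k\ge5$.

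| $\gamma$ | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| 0.6 | 0.2 | 0 | 0 | 0 |
| 0.7 | 0.4 | 0 | 0 | 0 |
| 0.8 | 0.6 | 0.08 | 0 | 0 |
| 0.9 | 0.8 | 0.52 | 0.188 | 0 |

**Example.** Take $\gamma=0.9$ and $p=(0.6,0.25,0.15,0)$. The first fit has scores $(1,1,1,-2)$. The second fit, on $\{1,2,3\}$, has scores $(1,1,-1)$. Both are unchanged if $p_1$ and $p_2$ are exchanged. The third fit is a binary SVM on $\{1,2\}$, and it selects the Bayes class.

## 6 Discussion

In this paper, we extend the Fisher consistency threshold of the RAMSVM to a sharp threshold for every number of stages. The loss deteriorates gradually beyond $\gamma=1/2$. The number of fits needed to recover the Bayes rule grows like $(1-\gamma)^{-1/2}$, until it reaches the $k-1$ fits of a pairwise tournament.

The results concern a prescribed $\gamma$. A single fit remains Fisher inconsistent for $\gamma>1/2$, and a user who is free to choose $\gamma\le1/2$ needs no refitting for consistency. Our consistency statements require rich function classes, and we make no claim about linear learning or empirical performance. We also do not claim that the coefficients of $\mathcal E_t$ in Theorem 3 are optimal. Theorem 2 does not cover fits with class weights or merged classes, and it would be interesting to determine how many fits are needed when these are allowed.

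## Appendix

### A.1 Preliminaries

Fix $S$ and $p$, and write $m=|S|$ and $s=p(S)$. In terms of the scores,
$$L_S(f;p)=m\sum_{j\in S}\phi_j(v_j),\qquad \phi_j(v)=\gamma p_j[1-v]_++\beta(s-p_j)[v]_+ .$$
The function $\phi_j$ is convex. Its slopes on $(-\infty,0)$, $(0,1)$ and $(1,\infty)$ are, respectively,
$$-\gamma p_j,\qquad \beta s-p_j,\qquad \beta(s-p_j).\tag{A.1}$$

The hyperplanes $v_j=0$ and $v_j=1$ cut the score space into finitely many polyhedra, which do not depend on $p$ and contain no lines. On each of them $L_S$ is affine and nonnegative, so it attains its minimum at a vertex. Hence minimizers exist, and one can be selected as a bounded measurable function of $p$.

**Lemma A.1.** *Let $f$ have scores $v$. Put $e=e_S(f;p)$ and $T=\{j\in S:v_j>2/3\}$.*

*(a) If $|T|\le1$ and $j$ has the largest score, then $\max_{i\in S}p_i\le p_j+e$.*

*(b) If $|T|\ge2$, then $\max_{i\in S}p_i\le\max_{j\in T}p_j+e$. Moreover, there is an $l\in S\setminus T$ such that*
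$$p_j\ge\beta s+\gamma p_l-e\qquad\text{for all }j\in T.\tag{A.2}$$

*Proof.* Suppose that $i\ne j$, $v_j\ge1/m$ and $v_i\le1-1/m$. Decrease $v_j$ by $1/m$ and increase $v_i$ by $1/m$. The slope of $\phi_j$ is at least $\beta s-p_j$ on $(0,\infty)$, and that of $\phi_i$ is at most $\beta s-p_i$ on $(-\infty,1)$. Thus $L_S$ decreases by at least $p_i-p_j$, which gives
$$p_i-p_j\le e.\tag{A.3}$$

(a) The largest score satisfies $v_j\ge1/m$. Let $i\ne j$. If $m\ge3$, then $v_i\le2/3\le1-1/m$, because $|T|\le1$. If $m=2$, then $v_i\le1/2$. In both cases (A.3) applies.

(b) The scores in $T$ sum to more than $4/3$, so the negative scores sum to less than $-1/3$. In particular, $m\ge3$. For $j\in T$ and $i\in S\setminus T$, (A.3) applies and gives the first assertion.

Let $l$ have the smallest probability among the classes with negative scores. Given $j\in T$, decrease $v_j$ by $1/m$. Increase the negative scores by a total of $1/m\le1/3$, keeping them nonpositive. By (A.1), $L_S$ decreases by at least $\beta s-p_j+\gamma p_l$. This quantity is therefore at most $e$. ∎

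**Lemma A.2.** *Put $G_{-1}=1$ and $G_q=1+D_0+\dots+D_q$ for $q\ge0$. Then*
$$G_{q+1}=(1+\gamma)G_q-G_{q-1}\qquad(q\ge0),$$
*and $0<G_q\le q+2$ for every integer $q$ with $0\le q\le N(\gamma)$. If $N=N(\gamma)$ is finite, then $D_N\le0$.*

*Proof.* By (4), $D_1-D_0=-\beta G_0$ and $D_{q+1}-D_q=D_q-D_{q-1}-\beta D_q$ for $q\ge1$. Induction gives $D_{q+1}=D_q-\beta G_q$ for $q\ge0$. Since $D_q=G_q-G_{q-1}$, this is the stated recurrence.

For $q<N$ we have $0\le\omega\le q\theta+\omega<\pi/2$. Hence $0<D_q\le1$ and $0<G_q\le q+2$. If $N$ is finite, then $\pi/2\le N\theta+\omega<\pi/2+\theta<\pi$, so $D_N\le0$ and $G_N\le G_{N-1}$. Finally, $G_N=\gamma G_{N-1}+D_{N-1}>0$. ∎

### A.2 Proof of Theorem 3

Fix $x$, and write $p=P(x)$ and $e_t=e_t(x)$. We prove the pointwise inequality
$$\max_jp_j-p_{\hat y}\le\Delta_{r,k}(\gamma)+\sum_{t=1}^r(r-t+3)e_t .\tag{A.4}$$
The theorem follows by integrating over $x$.

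Suppose first that the procedure stops at a stage $t$ with $|S_t|\le1$. Apply Lemma A.1(b) at the earlier stages and Lemma A.1(a) at stage $t$. This gives $\max_jp_j-p_{\hat y}\le e_1+\dots+e_t$, which implies (A.4).

It remains to consider the case $|S_t|\ge2$ for all $t\le r$. Then $\hat y\in S_r$. Let $i$ have the largest probability in $S_r$. By Lemma A.1(b),
$$\max_jp_j\le p_i+\sum_{t=1}^re_t .\tag{A.5}$$
If $i=\hat y$, we are done, so assume that $i\ne\hat y$.

Let $l_t\in S_{t-1}\setminus S_t$ be the class supplied by Lemma A.1(b) at stage $t$. Set $l_{r+1}=\hat y$ and $l_{r+2}=i$. These $r+2$ classes are distinct, so $k\ge r+2$. Define
$$z_t=\sum_{u=t}^{r+2}p_{l_u}\qquad(1\le t\le r+2).$$
Then $1\ge z_1\ge\dots\ge z_{r+2}\ge0$.

For $t\le r$ we have $z_t\le p(S_{t-1})$ and $l_{t+1}\in S_t$. Thus (A.2) gives $p_{l_{t+1}}\ge\beta z_t+\gamma p_{l_t}-e_t$. Substituting $p_{l_t}=z_t-z_{t+1}$ and $p_{l_{t+1}}=z_{t+1}-z_{t+2}$ yields
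$$z_{t+2}\le(1+\gamma)z_{t+1}-z_t+e_t\qquad(1\le t\le r).\tag{A.6}$$

Let $h=\min\{r,N(\gamma)\}$, and define
$$\Psi_q=G_qz_{r+2-q}-G_{q-1}z_{r+1-q}\qquad(0\le q\le h).$$
Then $\Psi_0=2z_{r+2}-z_{r+1}=p_i-p_{\hat y}$. For $q<h$, multiply (A.6) with $t=r-q$ by $G_q>0$, and use the recurrence in Lemma A.2. We obtain
$$\Psi_q\le\Psi_{q+1}+G_qe_{r-q}.$$
Since $G_h>0$ and $z_{r+2-h}\le z_{r+1-h}$, we also have
$$\Psi_h\le(G_h-G_{h-1})z_{r+1-h}=D_hz_{r+1-h}\le[D_h]_+=\Delta_{r,k}(\gamma).$$
Using $G_q\le q+2$, we conclude that
$$p_i-p_{\hat y}\le\Delta_{r,k}(\gamma)+\sum_{t=1}^r(r-t+2)e_t .$$
Together with (A.5), this proves (A.4). ∎

### A.3 Proof of Theorem 2

For the lower bound, we may assume that $\gamma>\gamma_r$ and $k\ge r+2$. We construct a probability profile on which each fit reveals the rank of at most one class of positive probability. We then adapt the classical adversary argument for finding a maximum by comparisons.

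*Step 1: the profile.* Choose $\gamma'\in(\gamma_r,\gamma)$. Let $\beta'=1-\gamma'>\beta$, and let $\theta',\omega'$ be the angles in (3) for $\gamma'$. Define
$$c_t=\frac{\cos\{(t-1/2)\theta'\}}{\cos(\theta'/2)}\qquad(0\le t\le r+1).$$
These numbers are positive, because $(r+1/2)\theta'\le r\theta'+\omega'<\pi/2$. They satisfy $c_0=c_1=1$ and $c_{t+1}=(1+\gamma')c_t-c_{t-1}$.

Put $a_t=c_t-c_{t+1}$ for $0\le t\le r$, and $a_{r+1}=c_{r+1}$. Then
$$a_0=0,\qquad\sum_{u=t}^{r+1}a_u=c_t,\qquad a_t-a_{t-1}=\beta'c_t\quad(1\le t\le r).\tag{A.7}$$
Moreover,
$$a_{r+1}-a_r=2c_{r+1}-c_r=\cos(r\theta')-3\tan(\theta'/2)\sin(r\theta')=D_r(\gamma')>0.$$
Hence $\beta'=a_1<a_2<\dots<a_{r+1}$, and these values sum to one.

We consider the vectors $p$ that vanish on a set $Z$ of $k-r-1\ge1$ classes and assign $a_1,\dots,a_{r+1}$, in some order, to the remaining classes.

*Step 2: the answers.* We use an elementary fact. Suppose that, for some $c\in\mathbb R$, there is a vector $v$ with $\sum_jv_j=1$ such that each $v_j$ minimizes $u\mapsto\phi_j(u)+cu$. Then the vectors with these properties are exactly the minimizers of $L_S$. Indeed, $\sum_j\{\phi_j(v_j)+cv_j\}=L_S/m+c$ on the hyperplane.

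Suppose first that $S\cap Z\ne\emptyset$. We claim that the set of minimizers depends only on $S$ and $Z$. If $S\subseteq Z$, then $L_S\equiv0$ and the claim is clear. Otherwise take $c=0$.

- For $j\in S\setminus Z$ we have $p_j\ge\beta'>\beta s$. By (A.1), the minimizers of $\phi_j$ form the set $\{1\}$ if $\beta(s-p_j)>0$, and $[1,\infty)$ otherwise.
- For $j\in S\cap Z$, they form the set $(-\infty,0]$ if $\beta>0$, and $\mathbb R$ otherwise.

These sets do not depend on the order of the positive probabilities. They admit a selection with sum one: give the score $1$ to each class in $S\setminus Z$, the score $1-|S\setminus Z|$ to one class in $S\cap Z$, and $0$ to the others. This proves the claim.

Suppose next that $S\cap Z=\emptyset$, and let $l$ be the least likely class in $S$. We claim that the unique minimizer is
$$v_l=2-m,\qquad v_j=1\quad(j\in S\setminus\{l\}).\tag{A.8}$$
If $S=\{j,l\}$, then $L_S/2=p_j[1-v_j]_++p_l[v_j]_+$ with $p_j>p_l>0$, and the claim follows.

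If $m\ge3$, then $p_l=a_t$ for some $1\le t\le r-1$. By (A.7), every $j\in S\setminus\{l\}$ satisfies
$$p_j-p_l\ge\beta'c_{t+1}>\beta(s-p_l).$$
Take $c=\gamma p_l>0$. For $j\ne l$, the slope of $\phi_j(u)+cu$ on $(0,1)$ is $\beta(s-p_l)-(p_j-p_l)<0$, and its slope on $(1,\infty)$ is positive. Its unique minimizer is therefore $1$. The convex function $\phi_l(u)+cu$ is constant on $(-\infty,0]$, so it is minimized at $2-m$. This proves (A.8).

*Step 3: the adversary.* Fix an $r$-fit rule. Its first set does not depend on $p$, so we can choose $Z$ to meet that set. The classes outside $Z$ are initially unassigned. We answer each request $S$ as follows.

- If $S$ meets $Z$, give the answer determined in Step 2.
- If $S$ misses $Z$ but contains an assigned class, answer (A.8), with $l$ the assigned class of least probability in $S$.
- Otherwise, choose any $l\in S$, assign to it the smallest unused value among $a_1,\dots,a_{r+1}$, and answer (A.8).

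Every assigned value is smaller than every unused value. Hence all answers are correct for every completion of the assignment.

The first request assigns no class, and each later request assigns at most one. When the rule predicts $\hat y$, at least two of the $r+1$ classes outside $Z$ are therefore unassigned. Give $a_{r+1}$ to an unassigned class other than $\hat y$, and complete the assignment arbitrarily. For the resulting $p$,
$$\max_jp_j-p_{\hat y}\ge a_{r+1}-a_r=D_r(\gamma').$$
Letting $\gamma'\uparrow\gamma$ proves the lower bound.

*Step 4: the number of fits.* If $r<\min\{N(\gamma),k-1\}$, then $\Delta_{r,k}(\gamma)>0$, so every $r$-fit rule fails for some $p$. Otherwise $\Delta_{r,k}(\gamma)=0$, and (A.4) with all $e_t=0$ shows that the $r$-stage RAMSVM never fails.

Finally, $1-\gamma=4\sin^2(\theta/2)$ and $\omega=3\theta/2+O(\theta^3)$ as $\theta\to0$. These relations give the expansion of $N(\gamma)$. ∎

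### A.4 Proof of Theorem 1

The upper bound is (A.4) with all $e_t=0$. For the lower bound, select the minimizer of least Euclidean norm at every stage, and break ties by the smallest index. This defines an $r$-fit rule, to which Theorem 2 applies.

The thresholds increase strictly, because $r\theta+\omega$ increases strictly in $r$ for $\gamma<1$ and decreases strictly in $\gamma$. The values $\gamma_1$ and $\gamma_2$ are the roots in $(0,1)$ of $D_1=2\gamma-1$ and $D_2=2\gamma^2+\gamma-2$.

At $\gamma=\gamma_r$ we have $\theta\le\pi/(2r)$ and $(r+3/2)\theta+O(\theta^3)=\pi/2$. Hence $\theta=\pi/(2r+3)+O(r^{-4})$. The expansion of $\gamma_r$ follows from $1-\gamma=\theta^2+O(\theta^4)$. ∎

### A.5 Proof of Theorem 4

We use the stability argument of Bousquet and Elisseeff (2002). Fix $t$ and condition on the earlier blocks, so that the routing of each $x$ up to stage $t$ is fixed.

Regard $F=(f_S)_{|S|\ge2}$ as an element of the Hilbert direct sum of the spaces $H^{|S|-1}$. Let $\ell(F;x,y)=V_S(f_S(x),y)$ if $x$ reaches stage $t$ with $S_{t-1}=S$ and $y\in S$. Let $\ell(F;x,y)=0$ otherwise. The loss (1) is $k$-Lipschitz in $f$, so $\ell$ is convex and $k\sqrt B$-Lipschitz in $F$. The solutions of (5) jointly form the minimizer $\hat F$ of the average of $\ell$ over block $t$ plus $\lambda\|F\|^2/2$.

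Replace one observation by an independent copy, and let $\hat F'$ be the new minimizer. Adding the two strong convexity inequalities gives
$$\lambda\|\hat F-\hat F'\|^2\le\frac{2k\sqrt B}{n_0}\|\hat F-\hat F'\|.$$
Thus the loss at any point changes by at most $2k^2B/(n_0\lambda)$. By exchangeability, the expected difference between the population loss and the training loss of $\hat F$ obeys the same bound. Comparing $\hat F$ with any fixed $F$ in the training objective, we obtain
$$E\,\ell(\hat F;X,Y)\le E\,\ell(F;X,Y)+\frac\lambda2\|F\|^2+\frac{2k^2B}{n_0\lambda}.$$

Subtract the expected conditional minimum from both sides. Since every $e_S$ is nonnegative, the excess loss of $F$ is at most $\sum_SE\,e_S(f_S(X);P(X))$, whatever the routing. Taking the infimum over $F$ and then averaging over the earlier blocks gives
$$E\,\mathcal E_t\le A(\lambda)+\frac{2k^2B}{n_0\lambda}.$$
The first assertion follows from Theorem 3, since $\sum_{t=1}^r(r-t+3)=r(r+5)/2$.

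For every finite Borel measure $\mu$ on $\mathbb R^d$, the Gaussian reproducing kernel Hilbert space is dense in $L_1(\mu)$ (Steinwart and Christmann, 2008, Theorem 4.63). Adding $1$ to the kernel preserves this property, since the new space contains the old one. By Section A.1, each $L_S(\cdot\,;P(x))$ has a bounded measurable minimizer. Approximating it in $L_1$ and using the Lipschitz property shows that $A(\lambda)\to0$ as $\lambda\to0$. The second assertion follows, because $\Delta_{r,k}(\gamma)=0$ under the stated condition on $r$. ∎
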